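# LEAST INFORMATION AND ROBUST VARIABLE SELECTION FOR PARTIALLY LINEAR ADDITIVE MODELS WITH RANDOM FIELD COVARIATES UNDER ARBITRARY MISSINGNESS AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much information about the linear coefficients of a partially linear additive model survives when responses are missing at random and only the overall response rate $a$ is restricted. The additive covariates are the values of one realization of a Gaussian field at random sites, so they need not have a joint density. The least information is governed by an additive concentration function. For fields of index $H<1$ and sampling laws of dimension $s>H$, we determine this function up to logarithmic factors, for every bounded linear regressor and any fixed number of additive covariates. For a linear time trend the least information is $a^{1+2/(1-H)}$ up to logarithms, against $a^3$ for a regressor with bounded conditional density. For fields of any index, under a small-ball condition on the regressor, the loss is polynomial when $s>H$, and no mechanism with positive response rate destroys the information when $s>1$.

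For errors independent of the covariates and components of known smoothness above $1/2$, we construct a modal estimator that needs no error moments. If no nonzero linear form in the regressors is additive on a set of positive probability, it is asymptotically normal along every sequence of mechanisms with $na\to\infty$. It selects variables consistently under signal conditions. When $H<\min(1,s)$, the concentration function has power order and $a$ decays slowly enough, its rate is minimax up to logarithms.

2020 Mathematics Subject Classification: 62G08, 62G20, 62D10, 60G60.

Keywords and phrases: missing response, positivity, modal regression, sublevel set inequality, variable selection.

## 1. Introduction

Consider the partially linear additive model

$$Y=X^T\beta+\sum_{l=1}^d g_l(Z_l)+\varepsilon,\tag{1}$$

where $\beta\in\mathbb R^p$ and the univariate functions $g_l$ are unknown. The covariates are always recorded, and $Y$ is recorded when $\delta=1$. Responses are missing at random, so that $P(\delta=1\mid Y,X,Z)=\Delta(X,Z)$. We call $\Delta$ the mechanism and $E\Delta$ the response rate.

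Yao et al. [2] developed modal regression as a robust smoothing method, and Lv et al. [3] used it to select variables in model (1). Xia and Wang [1] stated an oracle property for it with missing responses. Their conditions put no lower bound on $\Delta$ and do not require a joint density for $Z$, yet their limiting covariance presupposes an invertible information matrix. This raises the question studied here. Does the information survive every mechanism, and how small can it be at a given response rate?

Classical results on missing responses, such as Wang et al. [4], keep the response probability away from zero. Khan and Tamer [5] showed that inverse weighting can lose the root-$n$ rate without such a condition. For complete data, Stone [6] separated additive components through bounds on the joint density, Wahl [7] worked with angles between subspaces, and Ferrere et al. [8] treated unknown dependent designs. Neither density bounds nor angle bounds are preserved when the design is restricted to an arbitrary response region.

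The question is easy when $X$ has a bounded density given $Z$. It is difficult for temporal and spatial data, where all covariates are functions of one site. A mechanism can then select the sites at which $X$ happens to agree with an additive function of $Z$. Datta and Stein [9] studied when a slope between two Gaussian fields is consistently estimable, but without missingness or additive adjustment.

Our main result, Theorem 3.1, determines up to logarithms how large such a set of sites can be when $Z$ is a rough Gaussian field. The answer is a deterministic packing quantity that does not involve $d$. Theorem 3.2 gives weaker conclusions for smoother fields. Theorems 3.3 and 3.4 give a robust estimator and a minimax lower bound.

Theorem 3.1 is a sublevel set inequality, uniform over all measurable additive functions. The closest results we know are those of Carbery et al. [10] for coordinate projections and of Christ et al. [11] for certain families of linear maps. We know of no earlier sharp bound for an arbitrary number of random maps.

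Several tools are borrowed. Combining a spatial martingale with a net at each scale follows Shmerkin and Suomala [12]. Energy estimates and Frostman's covering argument can be found in [13]. Compactness of conditional expectations was used in additive modelling by Breiman and Friedman [14]. Our correction step is a robust form of augmented balancing [15].

## 2. Variable Selection

Let $N$ of the $n$ independent observations be complete, and number them $1,\dots,N$. Let $\phi_h$ be the Gaussian kernel with a fixed bandwidth $h$. Let $\mathcal H_r$ be the ball of radius $C_0$ in the Hölder space of order $r$ on a compact interval $J$.

For $S\subset\{1,\dots,d\}$, let $\mathcal M_S$ consist of the functions $b^Tx+\sum_{l\in S}u_l(z_l)$ with $|b|\le C_0$ and $u_l\in\mathcal H_r$. The modal criterion is

$$\mathcal L_N(m)=\frac1N\sum_{i=1}^N\phi_h\{Y_i-m(X_i,Z_i)\}.$$

The additive components are selected by

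$$\hat S\in\arg\max_S\Big\{\max_{m\in\mathcal M_S}\mathcal L_N(m)-\lambda_2|S|\Big\}.\tag{2}$$

For the linear part, let $\tilde m$ maximize $\mathcal L_N$ over the full model, with coefficient $\tilde\beta$ and residuals $\tilde\varepsilon_i$. Let $\Psi(z)$ collect, for all $d$ coordinates, the B-splines of degree $\lceil r\rceil$ with $K=\lceil N^\gamma\rceil$ equidistant knots, where $1/(2r)<\gamma<1$. For each $j\le p$, choose weights $w_i$ that minimize $\max_i|w_i|$ subject to

$$\frac1N\sum_iw_iX_i=e_j,\qquad\sum_iw_i\Psi(Z_i)=0,\tag{3}$$

where $e_j$ is the $j$th coordinate vector. Put $\psi=-\phi_h'$, $\hat F=N^{-1}\sum_i\psi'(\tilde\varepsilon_i)$ and $\hat V=N^{-1}\sum_i\psi(\tilde\varepsilon_i)^2$. Define

$$\hat\beta_j=\tilde\beta_j+\frac1{N\hat F}\sum_iw_i\psi(\tilde\varepsilon_i),\qquad\hat\sigma_j^2=\frac{\hat V}{N^2\hat F^2}\sum_iw_i^2.\tag{4}$$

Arbitrary values are assigned if these quantities are undefined. The $j$th linear covariate is selected when $|\hat\beta_j|>\lambda_1\hat\sigma_j$. The mechanism is never estimated.

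## 3. Theoretical Property

Throughout, $p$ and $d$ are fixed, and $u(Z)=\sum_lu_l(Z_l)$ with bounded Borel $u_l$. Define the matrix $I(\Delta)$ and the *least information* $I_*(a)$ by

$$b^TI(\Delta)b=\inf_uE\big[\Delta\,\{b^TX-u(Z)\}^2\big],\qquad I_*(a)=\inf_{E\Delta\ge a}\lambda_{\min}\{I(\Delta)\}.$$

For standard normal errors, $I(\Delta)$ is the efficient information for $\beta$; see [16]. The *additive concentration function* is

$$Q(\eta)=\sup_{|b|=1}\ \sup_uP\{|b^TX-u(Z)|\le\eta\}.$$

It is the best value of a box-kernel modal criterion for predicting $b^TX$ from $Z$. The two quantities are linked by

$$Q(\eta)\le a/2\ \Longrightarrow\ I_*(a)\ge a\eta^2/2,\qquad Q(\eta)>a\ \Longrightarrow\ I_*(a)\le a\eta^2.\tag{5}$$

In the first case, responders of total probability at least $a/2$ have residuals above $\eta$. In the second, take $\Delta=a1_E/P(E)$ for a sublevel set $E$ with $P(E)>a$.

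Let $\mathcal D_k$ be the dyadic cubes of side $2^{-k}$ in $U=[0,1)^q$. We use the following conditions.

**(C-1)** $X$ is bounded, $Z\in J^d$, $|\beta|\le C_0$, and $g_l\in\mathcal H_r$ with $r>1/2$.

**(C-2)** The error has a fixed nondegenerate law and is independent of $(X,Z,\delta)$. The function $v\mapsto E\phi_h(\varepsilon-v)$ has its unique maximum at $0$, with second derivative $-F<0$ there.

**(C-3)** $X=x(T)$ and $Z=f(T)+G(T)$, where $x$ and $f$ are bounded Borel functions on $U$. The site $T$ has law $\mu$, with $\mu(B)\le C2^{-ks}$ for all $k$ and $B\in\mathcal D_k$. The $\mathbb R^d$-valued field $G$ is continuous, centred and Gaussian, with stationary increments. Its spectral density matrix is at least $c(1+|\xi|)^{-q-2H}$ times the identity, for some $H>0$.

**(C-4)** $H<1$, $f$ is Hölder of order $H$, and $E|G(t)-G(t')|^2\le C|t-t'|^{2H}$.

**(C-5)** For some $\tau>0$, $P(|b^TX-y|\le\eta)\le C\eta^\tau$ for all $|b|=1$, $y\in\mathbb R$ and $\eta>0$.

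In (C-3) the field is drawn once and then held fixed. The quantities $Q$ and $I$ refer to that realization, and "almost surely" refers to the draw. The sites need not be observed.

Matérn and fractional Brownian fields of index $H$ satisfy (C-3), with independent or nonsingularly mixed coordinates. By conditioning, $x$ and $f$ may be random if they are independent of $G$. In particular, $X$ and $Z$ may be correlated through $f$.

Call a family $\mathcal F\subset\mathcal D_k$ *spread* if, for each $j\le k$, every cube of $\mathcal D_j$ contains at most $2^{(k-j)H}$ of its members. Put

$$\omega_{b,\eta}(B)=\sup_y\mu\{t\in B:|b^Tx(t)-y|\le\eta\},$$

$$W(\eta)=\sup\Big\{\sum_{B\in\mathcal F}\omega_{b,\eta}(B):\ |b|=1,\ k\ge0,\ \mathcal F\subset\mathcal D_k\text{ spread}\Big\}.$$

The function $W$ depends only on $\mu$, $x$ and $H$. We write $\approx$ for equality up to powers of $\log(1/\eta)$ or $\log(1/a)$.

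**Theorem 3.1.** *Assume (C-3), (C-4) and $s>H$. Almost surely, for all sufficiently small $\eta>0$,*

$$\frac{W(\eta)}{\log^5(1/\eta)}\le Q(\eta)\le W(\eta)\log^{d+10}(1/\eta).$$

*In particular, if $W(\eta)\approx\eta^\theta$ with $\theta>0$, then $I_*(a)\approx a^{1+2/\theta}$.*

The lower bound uses only $Z_1$. Thus any fixed number of additive covariates is, up to logarithms, no more harmful than one. The next theorem drops (C-4).

**Theorem 3.2.** *Assume (C-3) and (C-5). The following statements hold almost surely.*

*(i) If $s>H$, there are $c,C>0$ such that $Q(\eta)\le C\eta^c$ and $I_*(a)\ge ca^C$ for all $\eta\ge0$ and $0<a\le1$.*

*(ii) If $s>1$, then, whatever the value of $H$, $Q(0)=0$, and $I(\Delta)$ is positive definite simultaneously for all $\Delta$ with $E\Delta>0$.*

We do not determine the exact order of $I_*$ when $H\ge1$. When $H\ge s$, we also leave open whether the infimum $I_*(a)$ is positive.

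The estimator of Section 2 is valid for general designs. For an index $l$ with $g_l\ne0$, let

$$Q_l(\eta)=\sup_{|b|\le2C_0}\ \sup_uP\Big\{\Big|g_l(Z_l)-b^TX-\sum_{l'\ne l}u_{l'}(Z_{l'})\Big|\le\eta\Big\}.$$

This is at most the function $Q$ of the design in which $g_l(Z_l)$ is adjoined to $X$ and $Z_l$ is removed from $Z$.

**Theorem 3.3.** *Assume (C-1) and (C-2). Let $\beta$, the $g_l$ and the mechanism vary arbitrarily with $n$, with response rates $a_n$ such that $na_n\to\infty$. Suppose that $\eta_n\ge0$ satisfies $Q(\eta_n)\le a_n/2$.*

*(i) For each $j$, $(\hat\beta_j-\beta_j)/\hat\sigma_j\xrightarrow{d}N(0,1)$. Moreover, $\eta_n\sqrt{na_n}\,\hat\sigma_j\le C$ with probability tending to one.*

*(ii) Suppose that $\lambda_1\to\infty$ and $\lambda_1^{-1}\eta_n\sqrt{na_n}\min_{\beta_j\ne0}|\beta_j|\to\infty$. Then the linear covariates are selected correctly with probability tending to one.*

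*(iii) Suppose that $Q_l(\eta_n')\le a_n/2$ whenever $g_l\ne0$, and that $(na_n)^{-2r/(2r+1)}\ll\lambda_2\ll(\eta_n')^2$. Then $P(\hat S=\{l:g_l\ne0\})\to1$.*

If $Q(0)=0$, we may take $\eta_n=0$. Hence, in both cases of Theorem 3.2, the normal approximation is uniform over all mechanisms with a diverging expected number of responses.

**Theorem 3.4.** *Assume (C-3), (C-4), $s>H$ and independent standard normal errors. Almost surely, there is $C$ such that the following holds for all small $\eta>0$. If*

$$0<a\le W(\eta)/\log^5(1/\eta),\qquad na\ge C\eta^{-2-2rH/(s-H)},$$

*then there is a mechanism with response rate $a$ under which every estimator $\check\beta$ satisfies*

$$\sup P\Big\{|\check\beta-\beta|\ge\frac1{2\eta\sqrt{na}}\Big\}\ge\frac14.$$

*The supremum is over the parameters in (C-1). The estimator may use the incomplete cases, the design law and the mechanism.*

In the setting of Theorem 3.4, suppose that $W(\eta)\approx\eta^\theta$, $a\to0$ and $a\ge n^{-c}$, where

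$$c<\big[1+2\theta^{-1}\{1+rH/(s-H)\}\big]^{-1}.$$

Theorems 3.1, 3.3 and 3.4 then show that the minimax rate over mechanisms with response rate at least $a$ is $\approx n^{-1/2}a^{-1/2-1/\theta}$, and that (4) attains it. No imputation method can improve this exponent.

## 4. Algorithm and Selection of Regularization Parameters

### 4.1. Algorithm

**Step 1.** Maximize the modal criterion to obtain $\tilde m$ and $\hat S$.

**Step 2.** Solve (3) for each $j$. This linear program is dual to the least absolute deviation regression of the $j$th linear covariate on the other linear covariates and $\Psi(Z)$.

**Step 3.** Compute (4) and threshold the studentized coefficients.

The theory concerns global maximizers in Step 1 and treats $r$, $C_0$ and $J$ as known. We make no claim about the running time of that step.

### 4.2. Selection of regularization parameters

One may take $\lambda_1=\sqrt{\log N}$ and $\lambda_2=N^{-2r/(2r+1)}\log N$. Since $N/(na_n)\to1$ in probability, only the signal conditions of Theorem 3.3 then remain. These choices do not involve $H$, $s$ or $\Delta$.

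## 5. Examples

If $X$ is bounded and has a bounded conditional density given $Z$, then $Q(\eta)$ has order $\eta$. By (5), $I_*(a)$ has order $a^3$. Random field designs can behave differently.

**Corollary 5.1.** *Under the conditions of Theorem 3.1, the following statements hold almost surely.*

*(i) If $T$ is uniform on $[0,1)$ and $X=T$, then $I_*(a)\approx a^{1+2/(1-H)}$.*

*(ii) Let the coordinates of $x$ be independent fractional Brownian fields of index $H'\in(0,1)$, independent of $G$. Suppose that at most $C2^{ks}$ cubes of $\mathcal D_k$ have positive mass, for every $k$. Then*

$$I_*(a)\approx a^{\max\{3,\ 1+2H'/(s-H)\}}.$$

Adjusting a time trend for Brownian covariates therefore changes the least information from order $a^3$ to $\approx a^5$. In (ii) there is a transition at $H+H'=s$. Below it, a nearly worst mechanism keeps a narrow band of values of $b^TX$. Above it, a nearly worst mechanism keeps many small, scattered patches of sites, which $Z_1$ alone can tell apart.

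## 6. Proof of Theorems

Constants may depend on the design, but not on $\eta$, the scale $k$, the sample size or the mechanism. By Lusin's theorem, the supremum in $Q$ may be restricted to continuous $u$. The exceptional events below are then built from projections of Borel sets in Polish spaces. They are universally measurable, so Fubini's theorem applies to them.

We use the following *splitting*. Let $\Gamma$ be a continuous stationary Gaussian field with independent coordinates, whose spectral densities are at most the lower bound in (C-3). The increments of $G$ have the law of those of $\Gamma+G'$, for an independent continuous Gaussian field $G'$. Translating $Z$ changes neither $Q$ nor the set of information matrices at a given response rate. We may therefore condition on $G'$, absorb it into $f$, and suppose that $Z=f+\Gamma$.

Under (C-4), the Gaussian modulus of continuity shows that $G$, $G'$ and the new $f$ oscillate by at most $C\sqrt{j+1}\,2^{-jH}$ on cubes of $\mathcal D_j$.

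**Lemma 6.1.** *Let $\mathcal F$ be a maximal spread subfamily of $\mathcal C\subset\mathcal D_k$. Then $\mathcal C$ is covered by disjoint dyadic cubes $B^*$, of levels $j(B^*)\le k$, such that*

$$\sum_{B^*}2^{(k-j(B^*))H}\le2|\mathcal F|.$$

*If $s\ge H$ and $\mathcal C$ has total mass at least $1/2$, then $|\mathcal F|\ge c2^{kH}$.*

**Proof.** Call a cube of level $j$ saturated if it contains $\lfloor2^{(k-j)H}\rfloor$ members of $\mathcal F$. By maximality, every member of $\mathcal C$ lies in a saturated cube. The maximal saturated cubes give the cover. For the last assertion, use $\mu(B^*)\le C2^{-j(B^*)H}$. $\square$

**Proof of Theorem 3.1.** Both $Q$ and $W$ are nondecreasing, and $W(2\eta)\le2W(\eta)$. So it suffices to treat $\eta=2^{-L}$ with $L$ a large integer. Taking $\mathcal F=\{U\}$ gives $W(\eta)\ge c\eta$. For a spread family at level $k$,

$$\sum_{B\in\mathcal F}\omega_{b,\eta}(B)\le CW_k,\qquad W_k:=\min\{W(\eta),2^{-k(s-H)}\}.\tag{6}$$

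*Step 1: a martingale.* Apply the splitting with

$$\Gamma(t)=\kappa\sum_{k\ge1}2^{-kH}V_k(2^kt).$$

All coordinates of all the $V_k$ are independent copies of a centred stationary Gaussian field of unit variance. Its covariance is smooth and vanishes at distances at least one. Its spectral density is then a Schwartz function, so that of $\Gamma$ is at most $C\kappa^2(1+|\xi|)^{-q-2H}$. Hence a small $\kappa>0$ is admissible.

Gaussian tail bounds and a union bound over unit cubes show that, almost surely, for all large $L$,

$$\sup_{t\in U}\big(|V_j|+|\nabla V_j|\big)(2^jt)\le j+L\qquad(j\ge1).\tag{7}$$

Let $S_k$ be $f$ plus the first $k$ layers of $\Gamma$, and let $\rho_k^2=\kappa^2\sum_{j>k}2^{-2jH}$. Take a net of at most $C2^{Lp}$ unit vectors that approximates every $b^Tx$, $|b|=1$, uniformly within $\eta$. Fix $b$ in the net and write $\omega=\omega_{b,\eta}$.

For Borel functions $v_l:\mathbb R\to\eta\mathbb Z\cap[0,1)$, define

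$$\chi_v(t,z)=1\Big\{\operatorname{dist}\Big(b^Tx(t)-\sum_lv_l(z_l),\ \mathbb Z\Big)\le(d+3)\eta\Big\}.$$

Since $x$ is bounded,

$$\int_B\chi_v(t,z)\,d\mu(t)\le C\omega(B)\quad\text{for all }z,v,B.\tag{8}$$

With $\zeta$ standard normal in $\mathbb R^d$, put

$$M_k(v)=\int E_\zeta\,\chi_v(t,S_k(t)+\rho_k\zeta)\,d\mu(t),\qquad A_k=\sup_vM_k(v).$$

For fixed $v$, the conditional expectation of $M_k(v)$ given the first $k-1$ layers is $M_{k-1}(v)$.

Given a continuous $u$ and a unit vector, replace the vector by its net point. Round each $u_l$ to $\eta\mathbb Z$ and reduce it modulo one to obtain $v_l$. Since $S_k(t)+\rho_k\zeta\to Z(t)$, the indicator in $M_k(v)$ eventually equals one at each point of the original sublevel set. Fatou's lemma gives

$$Q(\eta)\le\max_{b\text{ in the net}}\ \sup_kA_k.\tag{9}$$

The densities of $f(t)+\rho_0\zeta$ have an integrable envelope. So (8) also gives $A_0\le CW(\eta)$.

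*Step 2: reduction to step functions.* Fix $k\ge1$ and put $R=k+L$. Divide $\mathbb R$ into bins of length $\rho_kR^{-3}$. For $B\in\mathcal D_k$, let

$$Y_B(v)=\int_B1\{|V_k(2^kt)|\le R\}\,E_\zeta\big[1\{|\zeta|_\infty\le R+1\}\chi_v(t,S_k(t)+\rho_k\zeta)\big]\,d\mu(t).$$

We claim that, on (7),

$$A_k\le e^{2d/R^2}\sup_{v\text{ constant on bins}}\ \sum_BY_B(v)+2de^{-R^2/2}.\tag{10}$$

Given $v$, define $\tilde v_l$ on each bin as the value of $v_l$ at a uniform random point of that bin, independently over bins and coordinates. On a product of bins, the expectation of $\chi_{\tilde v}(t,\cdot)$ is the Lebesgue average of $\chi_v(t,\cdot)$.

Suppose this product meets the box of radius $R\rho_k$ about $S_k(t)$. Then it lies in the box of radius $(R+1)\rho_k$, and the density of $S_k(t)+\rho_k\zeta$ varies on it by a factor at most $e^{2d/R^2}$. The remaining products have Gaussian mass at most $2de^{-R^2/2}$. Summing over products and integrating in $t$ proves (10).

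*Step 3: one scale.* Condition on the first $k-1$ layers, and suppose that they satisfy (7). On a cube $B^*$ of level $j\le k$, the oscillation of $S_{k-1}$ is at most

$$CR\Big(2^{-jH}+\sum_{i\le j}2^{-iH}2^{i-j}+\sum_{i>j}2^{-iH}\Big)\le CR\,2^{-jH},$$

because $H<1$. Consider the points $S_k(t)+\rho_k\zeta$, $t\in B^*$, that survive the truncations in $Y_B$. They all lie in a box of side $CR2^{-jH}$ determined by the earlier layers. Taking $B^*=B$, bounding the Gaussian density by $\rho_k^{-d}$ and using (8), we get

$$0\le Y_B(v)\le CR^d\omega(B).\tag{11}$$

Cubes with $\omega(B)\le2^{-(q+1)R}$ therefore contribute at most $CR^d2^{-R}$ in total.

Group the other cubes by the parity of their lattice positions and by the dyadic number $\lambda$ with $\lambda/2<\omega(B)\le\lambda$. There are at most $CR$ groups. Within a group $\mathcal C$, the cubes are at least $2^{-k}$ apart. So the $Y_B(v)$ are conditionally independent for fixed $v$.

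Let $\mathcal F$ be a maximal spread subfamily of $\mathcal C$. By (6), $\lambda|\mathcal F|\le CW_k$. Apply the box bound to the cover in Lemma 6.1. It shows that, for $v$ constant on bins, the variables $Y_B(v)$, $B\in\mathcal C$, involve at most

$$C\sum_{B^*}R^42^{(k-j(B^*))H}\le CR^4|\mathcal F|$$

values of $v$. The relevant bins are determined by the earlier layers. Each value has $2^L$ possibilities, so at most $\exp(CR^5|\mathcal F|)$ choices of $v$ need to be considered.

For independent variables $Y_B\in[0,y]$ and $0<\vartheta\le1$, the exponential Markov inequality and $e^\vartheta-1\le\vartheta+\vartheta^2$ give

$$P\Big\{\sum Y_B>(1+\vartheta)\sum EY_B+yz/\vartheta\Big\}\le e^{-z}.$$

Take $y=CR^d\lambda$, $\vartheta=R^{-2}$, and $z$ a sufficiently large multiple of $R^5|\mathcal F|$. Outside conditional probability $e^{-R^5}$, every $v$ constant on bins satisfies

$$\sum_{B\in\mathcal C}Y_B(v)\le(1+R^{-2})\sum_{B\in\mathcal C}EY_B(v)+CR^{d+7}W_k.$$

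The conditional expectations, summed over all cubes, are at most $M_{k-1}(v)\le A_{k-1}$. Summing over groups and using (10) yields

$$A_k\le e^{C/R^2}A_{k-1}+CR^{d+8}(W_k+2^{-R}).\tag{12}$$

*Step 4: summation.* The failure probabilities are summable over groups, net points, $k$ and $L$. Hence, almost surely, (12) holds for all large $L$, all $k$ and all net points. The product of the factors $e^{C/(k+L)^2}$ is bounded. By (9),

$$Q(\eta)\le CW(\eta)+C\sum_{k\ge1}(k+L)^{d+8}(W_k+2^{-k-L})\le CL^{d+9}W(\eta).$$

For the last inequality, use $W_k\le W(\eta)$ when $k\le2L/(s-H)$, the geometric bound on $W_k$ otherwise, and $W(\eta)\ge c\eta$. This proves the upper bound.

*Step 5: the lower bound.* Return to $Z=f+G$. For each $L$, choose $b$, $k$ and a spread family $\mathcal F\subset\mathcal D_k$, not depending on $G$, with $\sum_{\mathcal F}\omega(B)\ge W(\eta)/2$. By (6), $2^k\le C\eta^{-1/(s-H)}$, so $k\le CL$.

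Put $\varrho=L2^{-kH}$. For large $L$, $Z_1$ oscillates by at most $\varrho$ on each $B\in\mathcal F$. Let $t_B$ be the centre of $B$, and let $I_B$ be the interval of radius $2\varrho$ about $Z_1(t_B)$. Let $N_B$ count the $B'\in\mathcal F$ with $I_B\cap I_{B'}\ne\emptyset$.

The spectral bound gives $\operatorname{Var}\{G_1(t)-G_1(t')\}\ge c|t-t'|^{2H}$. At most $C2^{(k-j)H}$ members of $\mathcal F$ lie within distance $C2^{-j}$ of $B$. Therefore

$$EN_B\le1+C\sum_{j=0}^k2^{(k-j)H}\varrho\,2^{jH}\le CL^2.$$

By Markov's inequality and the Borel–Cantelli lemma, $\sum\omega(B)N_B\le L^4\sum\omega(B)$ for all large $L$.

We now use the Caro–Wei argument. Order $\mathcal F$ at random, and keep $B$ if it comes first among the cubes whose intervals meet $I_B$. The retained intervals are disjoint. By the Cauchy–Schwarz inequality, the expected retained weight is

$$\sum_B\frac{\omega(B)}{N_B}\ge\frac{(\sum_B\omega(B))^2}{\sum_B\omega(B)N_B}\ge\frac{W(\eta)}{2L^4}.$$

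Fix an ordering that achieves this bound. Choose bounded $y_B$ attaining $\omega(B)$, and a smooth function $\varphi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put

$$u_1(z)=\sum_{B\text{ retained}}y_B\,\varphi\{(z-Z_1(t_B))/\varrho\}.$$

Then $u_1(Z_1)=y_B$ on each retained cube, and

$$P\{|b^TX-u_1(Z_1)|\le\eta\}\ge\frac{W(\eta)}{2L^4},\qquad\|u_1\|_{C^r}\le C\eta^{-rH/(s-H)}.\tag{13}$$

This proves the lower bound. The assertion about $I_*$ follows from (5). $\square$

**Proof of Theorem 3.2(i).** Steps 1 and 2 above do not use (C-4), and now $A_0\le C\eta^\tau$. In Step 3, use the single box $[-CR,CR]^d$ for all cubes, and group all cubes by parity only. At most $CR^42^{kH}$ bins are involved. By (C-5), the bound (11) is replaced by

$$Y_B(v)\le CR^d\min\{2^{-ks},2^{kHd}\eta^\tau\}.$$

Thus (12) holds with $W_k=\min\{2^{-k(s-H)},2^{kH(d+1)}\eta^\tau\}$. Summation gives $Q(\eta)\le C\eta^c$, and (5) gives the bound on $I_*$. $\square$

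**Proof of Theorem 3.2(ii).** Apply the splitting with a small multiple of a Matérn field of index $H$. The Cameron–Martin space of each coordinate is a Sobolev space containing $C_c^\infty(\mathbb R^q)$. Consequently, given finitely many $h_i\in C_c^\infty$, each coordinate of $\Gamma$ has the law of

$$\Gamma''+\kappa\sum_i\zeta_ih_i,\tag{14}$$

for some $\kappa>0$. Here the $\zeta_i$ are standard normal and all terms are independent.

*Step 1: marginal densities.* Write $p_{l,E}$ for the density of the image of $\mu|_E$ under $Z_l$. The increments of $\Gamma_l$ have variance at least $c|t-t'|^2$ on $U$. Plancherel's theorem shows that these densities exist almost surely and that

$$E\sum_{B\in\mathcal D_k}\|p_{l,B}\|_2^2\le C\sum_{B\in\mathcal D_k}\iint_{B\times B}\frac{d\mu(t)\,d\mu(t')}{|t-t'|}\le C2^{-k(s-1)}.$$

Hence, almost surely,

$$\max_{B\in\mathcal D_k}p_{l,B}(z)\to0\quad\text{for almost every }z.\tag{15}$$

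By Egorov's theorem, there are sets $\Omega\subset U$, of mass arbitrarily close to one, such that every $p_{l,\Omega}$ is bounded and

$$\epsilon_k:=\max_l\max_{B\in\mathcal D_k}\|p_{l,\Omega\cap B}\|_\infty\to0.$$

*Step 2: compactness.* For a pair of distinct coordinates, say $Z_1$ and $Z_2$, define $P_E$ by

$$\langle u,P_Ev\rangle=\int_Eu(Z_1)v(Z_2)\,d\mu.$$

It is a bounded operator on $L^2(dz)$ when $E\subset\Omega$. We show that, almost surely, all these operators are compact. Since $Z$ is bounded, we may regard its coordinates as taking values in a circle of sufficiently large integer length. The argument is the same for each length, and we write it for length one.

Fix an even $M$ with $Ms>M+1$, and dyadic cubes $B_1,\dots,B_M$ with disjoint closures. Let $F_\nu$ be convolution with the Fejér kernel of order $\nu$. The operator

$$\mathcal T_\nu=F_\nu P_{B_1}F_\nu P_{B_2}^*F_\nu\cdots P_{B_M}^*F_\nu$$

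is well defined and has a nonnegative kernel. Its $(\xi_0,\xi_M)$ Fourier entry is

$$\sum_{\xi_1,\dots,\xi_{M-1}}\ \prod_{i=0}^M\hat F_\nu(\xi_i)\prod_{i=1}^Mc_i(\xi_{i-1},\xi_i),\qquad c_i(\xi,\xi')=\int_{B_i}e^{2\pi\mathrm i(\xi'Z_2-\xi Z_1)}d\mu,$$

with $Z_1$ and $Z_2$ exchanged for even $i$.

By (14), we may suppose that each coordinate contains an independent Gaussian affine term on each $B_i$. The intercepts have bounded densities on the circle. Replacing them by uniform variables therefore costs only a constant factor in an upper bound for $E\|\mathcal T_\nu\|_{HS}^2$.

With uniform intercepts, the terms belonging to different $(\xi_0,\dots,\xi_M)$ are orthogonal. Averaging over the slopes, which are independent across cubes, gives

$$E|c_i(\xi,\xi')|^2\le\iint e^{-c(\xi^2+\xi'^2)|t-t'|^2}d\mu\,d\mu\le C(1+|\xi|+|\xi'|)^{-s}.$$

Now use $1+|\xi_{i-1}|+|\xi_i|\ge(1+|\xi_{i-1}|)^{1-i/(M+1)}(1+|\xi_i|)^{i/(M+1)}$. It follows that

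$$\sup_\nu E\|\mathcal T_\nu\|_{HS}^2\le C\Big(\sum_{\xi\in\mathbb Z}(1+|\xi|)^{-Ms/(M+1)}\Big)^{M+1}<\infty.$$

By Fatou's lemma, almost surely $\liminf_\nu\|\mathcal T_\nu\|_{HS}<\infty$ for every such tuple of cubes. Replacing $B_i$ by $E\cap B_i$ decreases the kernel. The Hilbert–Schmidt norm is lower semicontinuous under strong convergence. So $P_{E\cap B_1}P_{E\cap B_2}^*\cdots P_{E\cap B_M}^*$ is Hilbert–Schmidt for every $E\subset\Omega$.

Expand $(P_EP_E^*)^{M/2}$ over tuples from $\mathcal D_k$. The tuples with disjoint closures give a compact operator. The sum of the remaining terms preserves positivity. It and its adjoint map the function $1$ to functions bounded by $C\epsilon_k$. Indeed, if the cubes in positions $i<i'$ touch, position $i'$ contributes a factor at most $3^q\epsilon_k$, and each other position contributes at most $\max_l\|p_{l,\Omega}\|_\infty$.

By Schur's test, this remainder has norm at most $C\epsilon_k\to0$. Thus $(P_EP_E^*)^{M/2}$ is compact, and so is $P_E$.

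*Step 3: closed range.* Let $E\subset\Omega$ and $\alpha>0$. Cycle through the coordinates indefinitely. At each turn, delete the sites whose coordinate $Z_l$ lies where the current marginal density is in $(0,\alpha)$.

For a given coordinate, the deleted sets of values are essentially disjoint and lie in a bounded interval. So the total deleted mass is at most $C\alpha$. Call the remaining set $E'$ an $\alpha$-core of $E$. Each $p_{l,E'}$ is a decreasing limit of functions with values in $\{0\}\cup[\alpha,\infty)$, and so has values in that set.

Put $A_l(E')=\{p_{l,E'}>0\}$, and consider

$$\mathcal S:\bigoplus_lL^2(A_l(E'),dz)\to L^2(\mu|_{E'}),\qquad\mathcal Su=\sum_lu_l(Z_l).$$

The diagonal part of $\mathcal S^*\mathcal S$ is invertible, and its other blocks are compact by Step 2. Hence $\mathcal S$ has closed range and finite-dimensional kernel.

Suppose that $b^TI(\Delta)b=0$, with $b\ne0$ and $E\Delta>0$. Choose a core of positive mass on which $\Delta$ is bounded below. On this core, $b^TX$ is in the closure of the range of $\mathcal S$, and hence in the range. This forces $Q(0)>0$. It therefore remains to prove that $Q(0)=0$.

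*Step 4: a countable list of candidates.* Call $(E,b,u)$ a relation if $u$ is continuous and $b^Tx=u(Z)$ almost everywhere on $E$. Suppose that there is one with $b\ne0$ and $\mu(E)>0$. By (C-5), the variables $u_l(Z_l)$ cannot all be discrete on $E$. After relabelling and shrinking $E$, we may suppose that $u_1(Z_1)$ has a nonatomic law on $E$.

For a dyadic cube $B$, let $O$ be the complement of $B$ and its neighbours of the same level. For almost every $t\in E$, all the $p_{l,E}(Z_l(t))$ are positive. So, by (15), some $B$ satisfies

$$\mu\{t\in E\cap B:\ Z_l(t)\in A_l(E\cap O)\text{ for all }l\}>0.\tag{16}$$

There are countably many cubes, so it suffices to rule this out for a fixed $B$.

Condition on $Z|_O$ and on $Z_2,\dots,Z_d$. Give the relations with sets contained in $O$ the topology of convergence in measure for sets, ordinary convergence for $b$, and locally uniform convergence for $u$. Choose a countable dense list of these relations. It is determined by the conditioning.

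Take listed relations $(E_i,b^i,u^i)\to(E\cap O,b,u)$ with $\sum_i\mu((E\cap O)\setminus E_i)$ small. Let $E'$ be a core of $E\cap O\cap\Omega\cap\bigcap_iE_i$. We can make $\mu((E\cap O)\setminus E')$ arbitrarily small.

By Step 3, the pairs $(b^i,u^i)$, restricted to the sets $A_l(E')$, span a finite-dimensional space. This space contains their limit. Thus some finite linear combination $(b,v)$ of listed pairs has $v_l=u_l$ almost everywhere on $A_l(E')$.

The integral of $p_{l,E\cap O}$ over $A_l(E\cap O)\setminus A_l(E')$ is at most $\mu((E\cap O)\setminus E')$. So the Lebesgue measure of this difference can also be made arbitrarily small. By (16) and the absolute continuity of the marginals, there is $E''\subset B$ of positive mass on which $b^Tx=v(Z)$ and $v_1(Z_1)$ is nonatomic.

*Step 5: no candidate succeeds.* Fix $D$ listed pairs, and index their linear combinations by $\vartheta\in\mathbb R^D$. We can write

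$$v^\vartheta(Z(t))-(b^\vartheta)^Tx(t)=\vartheta^T\{\Lambda(Z_1(t))+\Lambda_0(t)\},$$

where $v_1^\vartheta=\vartheta^T\Lambda$, and the functions $\Lambda,\Lambda_0$ are fixed by the conditioning.

For distinct $t_0,\dots,t_D\in B$, define

$$\mathcal Z_i=\Big\{z:\ \Lambda(z)+\Lambda_0(t_i)\in\operatorname{span}\{\Lambda(Z_1(t_{i'}))+\Lambda_0(t_{i'}):i'\ne i\}\Big\}.$$

Call the tuple exceptional if some $\mathcal Z_i$ is Lebesgue-null and contains $Z_1(t_i)$. By (14), the values $Z_1(t_i)$ have a conditional joint density. So each tuple is exceptional with probability zero. Since $\mu$ is nonatomic, almost surely the exceptional tuples form a $\mu^{D+1}$-null set.

Suppose that $\vartheta$ gives a combination as in Step 4. Only countably many level sets of $v_1^\vartheta$ have positive Lebesgue measure. Hence its level set through $Z_1(t)$ is null for almost every $t\in E''$.

Take a tuple of such points. Among $D+1$ vectors in $\mathbb R^D$, one is in the span of the others, so $Z_1(t_i)\in\mathcal Z_i$ for some $i$. All these vectors are orthogonal to $\vartheta$. Therefore $v_1^\vartheta$ is constant on $\mathcal Z_i$, and $\mathcal Z_i$ is null.

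Almost every tuple from $E''$ is thus exceptional, which is a contradiction. The list has countably many finite subsets, so $Q(0)=0$ almost surely. $\square$

**Proof of Theorem 3.3.** We have $N/(na_n)\to1$ in probability. Given $N$, the complete cases are independent, with covariate law $\Delta\,dP/a_n$. Write $\|\cdot\|_N$ for their empirical $L^2$ norm. Let $m_0$ be the true regression function, and put $\tau_N=N^{-r/(2r+1)}$. Note that $\tau_N^2+K^{-r}=o(N^{-1/2})$.

*The pilot.* Condition on the covariates. The full model has uniform metric entropy at most $C\epsilon^{-1/r}$ [17, Theorem 2.7.1]. Let $\varphi$ be Lipschitz, and let $|c_i|\le1$ depend only on the covariates. Write $f_i=(m-m_0)(X_i,Z_i)$. Hoeffding's inequality and the entropy integral bound [17, Corollary 2.2.8] give

$$E\sup_{\|m-m_0\|_N\le\rho}\Big|\frac1{\sqrt N}\sum_ic_i(1-E)\{\varphi(\varepsilon_i-f_i)-\varphi(\varepsilon_i)\}\Big|\le C\rho^{1-1/(2r)},\tag{17}$$

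where $1-E$ denotes centring.

By (C-2), $E\phi_h(\varepsilon)-E\phi_h(\varepsilon-v)\ge cv^2$ on bounded intervals. Apply (17) with $\varphi=\phi_h$, and Markov's inequality, on dyadic shells in $\|m-m_0\|_N$. This yields, uniformly in $m$,

$$\mathcal L_N(m)-\mathcal L_N(m_0)\le-\tfrac c2\|m-m_0\|_N^2+O_p(\tau_N^2).\tag{18}$$

In particular, $\|\tilde m-m_0\|_N=O_p(\tau_N)$, $\hat F-F=O_p(\tau_N)$, and $\hat V\to E\psi(\varepsilon)^2>0$ in probability. These bounds do not depend on the covariate configuration.

*The weights.* The sets $\{|b^Tx-\Psi(z)^T\alpha|\le\eta_n\}$ form a class of VC dimension $O(K)$. Their empirical probabilities therefore have uniform error $O_p(\sqrt{K/N})=o_p(1)$, whatever the covariate law. For $|b|\ge1$, their probabilities among responders are at most $Q(\eta_n)/a_n\le1/2$. So, with probability tending to one, every such fit has at least $N/3$ absolute residuals strictly above $\eta_n$.

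On this event,

$$D_j:=\min_{b_j=1,\ \alpha}\frac1N\sum_i|b^TX_i-\Psi(Z_i)^T\alpha|>\eta_n/3.$$

By linear programming duality, (3) is feasible and $\|w\|_\infty=1/D_j$. Equality in Hölder's inequality forces $|w_i|=\|w\|_\infty$ at each nonzero residual of a minimizing fit. Thus

$$\eta_n\|w\|_\infty\le3,\qquad\|w\|_\infty^2/3\le\|w\|_N^2\le\|w\|_\infty^2.\tag{19}$$

*The expansion.* Now take $f_i=(\tilde m-m_0)(X_i,Z_i)$. The splines approximate functions in a Hölder ball uniformly within $CK^{-r}$ [19]. So (3) gives

$$\frac1N\sum_iw_if_i=\tilde\beta_j-\beta_j+O(\|w\|_\infty K^{-r}).$$

In particular, $|\tilde\beta_j-\beta_j|=\|w\|_\infty O_p(\tau_N)$.

By (C-2), $E\psi(\varepsilon-v)=-Fv+O(v^2)$. Apply (17) with $\varphi=\psi$, $c_i=w_i/\|w\|_\infty$ and $\rho=N^{-1/4}$. We obtain

$$\hat\beta_j-\beta_j=\frac1{N\hat F}\sum_iw_i\psi(\varepsilon_i)+\Big(1-\frac F{\hat F}\Big)(\tilde\beta_j-\beta_j)+\|w\|_\infty o_p(N^{-1/2}).$$

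The middle term is $\|w\|_\infty O_p(\tau_N^2)$ and is absorbed in the remainder. The weights depend only on the covariates, and the $\psi(\varepsilon_i)$ are bounded and centred. Lyapunov's theorem and (19) prove (i). Part (ii) follows from (i).

*The additive components.* Let $\hat m$ be the fit selected in (2). Then $\mathcal L_N(\hat m)\ge\mathcal L_N(m_0)-d\lambda_2$. By (18), $\|\hat m-m_0\|_N^2=O_p(\lambda_2)$.

Suppose that $\hat S$ omits an active index $l$. Approximate the other additive terms of $m_0-\hat m$ by splines, with error $O(K^{-r})=o(\eta_n')$. The VC argument, now applied to $Q_l$, gives $\|\hat m-m_0\|_N^2\ge(\eta_n')^2/12$ outside an event of vanishing probability. This is incompatible with $\lambda_2=o((\eta_n')^2)$.

Finally, by (18), a strict superset of the active set improves the criterion by at most $O_p(\tau_N^2)=o_p(\lambda_2)$. It pays an extra penalty of at least $\lambda_2$. This proves (iii). $\square$

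**Proof of Theorem 3.4.** Apply (13) at the dyadic number in $(\eta/2,\eta]$. It gives a unit vector $b$ and a function $u_1$ such that $E=\{|b^TX-u_1(Z_1)|\le\eta\}$ has probability at least $a$. Take $\Delta=a1_E/P(E)$, and put $v=(\eta\sqrt{na})^{-1}$.

Compare the zero parameter with $\beta=vb$, $g_1=-vu_1$ and $g_l=0$ for $l>1$. By (13) and the lower bound on $na$, both satisfy (C-1). The Kullback–Leibler divergence between the two laws of the whole sample is at most $nav^2\eta^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two coefficients are $v$ apart, so the two-point testing bound proves the theorem. $\square$

**Proof of Corollary 5.1.** In (i), $\omega(B)=\min(2^{-k},2\eta)$ for $B\in\mathcal D_k$. By Lemma 6.1, the largest spread family has order $2^{kH}$. So $W(\eta)$ has order $\sup_k2^{kH}\min(2^{-k},\eta)$, which is of order $\eta^{1-H}$.

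In (ii), put $\theta=\min\{1,(s-H)/H'\}$ and $\eta=2^{-L}$. For unit $b$, strong local nondeterminism [18] states that, with $t_0=0$,

$$\operatorname{Var}\{b^Tx(t)\mid b^Tx(t_1),\dots,b^Tx(t_{j-1})\}\ge c\min_{0\le i<j}|t-t_i|^{2H'}.$$

The conditional probability of $|b^Tx(t)-y|\le3\eta$ is therefore at most $C\sum_{i<j}\eta^\theta|t-t_i|^{-\theta H'}$. For $B\in\mathcal D_k$,

$$\int_B|t-t_i|^{-\theta H'}d\mu(t)\le C2^{-k(s-\theta H')}\le C2^{-kH}.$$

Successive integration bounds the $j$th moment of $\mu\{t\in B:|b^Tx(t)-y|\le3\eta\}$ by $j!\,(C\eta^\theta2^{-kH})^j$. This gives exponential tails.

For large $L$ we have $\sup|x|\le L$. Take a union bound over cubes, an $(\eta/L)$-net of unit vectors, and an $\eta$-net of $y\in[-L-1,L+1]$. Almost surely, for large $L$ and all $b$, $k$ and $B\in\mathcal D_k$,

$$\omega_{b,\eta}(B)\le C(k+L)\eta^\theta2^{-kH}.$$

By (6), only levels $k\le CL$ matter for $W$. Hence $W(\eta)\le CL\eta^\theta$.

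Conversely, $W(\eta)\ge c\eta$ always holds. Choose $k$ with $2^{-kH'}$ of order $\eta/L$. For large $L$, the modulus of continuity of $x$ gives $\omega(B)=\mu(B)$ on $\mathcal D_k$. The cubes of mass at least $c2^{-ks}$ carry at least half the mass, so Lemma 6.1 gives

$$W(\eta)\ge c2^{-k(s-H)}\ge c(\eta/L)^{(s-H)/H'}.$$

Thus $W(\eta)\approx\eta^\theta$. Theorem 3.1 completes the proof of both parts. $\square$
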